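# The Price of an Unknown Operator in Low-Noise Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the usual link conditions, the minimax rate of instrumental regression is the same whether the operator is known, known up to its singular values, or unknown. We show that this coincidence is due to the part of the error that the regressor and the instrument leave unexplained. For a mildly ill-posed model on the circle, we determine the three minimax risks up to constants, for every value $\tau^2\in[0,1]$ of the variance of that part. For small $\tau$ they can be three different powers of $n$. With known singular functions, an explicit estimator beats the spectral cut-off oracle by a power of $n$. With known singular values, the classical rate remains optimal even at $\tau=0$. We also find the rates for the intermediate models in which the first stage varies smoothly with the instrument.

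**Subject Class. MSC**: 62G05, 62G20, 62C20.

## Introduction

In many economic models an outcome $Y$ depends on a regressor $X$ that is itself determined inside the system. The structural function $\varphi$ is then identified through an instrument $W$:
$$Y=\varphi(X)+U,\qquad \mathbf E(U|W)=0. \tag{1}$$
With $Th=\mathbf E(h(X)|W)$ and $r=\mathbf E(Y|W)$, this is the inverse problem $T\varphi=r$. Both $T$ and $r$ must be learned from one sample of size $n$.

If $\varphi$ has smoothness $s$ and $T$ is smoothing of order $t$, the classical minimax rate is $n^{-2s/(2s+2t+1)}$ [HH05, CR11]. Loubes and Marteau [LM09] studied the case where the singular functions of $T$ are known and its singular values are not. They lost logarithmic factors, which they attributed to the correlation created by using a single sample. They also noted that knowing the singular functions might be considered a strong advantage. Johannes and Schwarz [JS10] removed the logarithms. Optimal rates are also available without the singular functions, see [CR11, CCK25, MLCG24]. These results suggest that the correlation costs nothing and that the singular functions are worth nothing.

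We ask whether this is still so when the correlated part of the error is isolated. Write
$$U=\mathbf E(U|X,W)+\big(Y-\mathbf E(Y|X,W)\big).$$
The first term carries all the endogeneity. The second is ordinary regression noise, with variance at most $\tau^2$, say. The classical lower bound comes from the second term, see [CR11, Assumption 3.1 and Example 3.2 of the arXiv version]. Yet this term vanishes when a single unobservable drives both $U$ and $X$, and $X$ is a one-to-one function of it given $W$. The regressor can then be as endogenous as before, and $T$ is as ill-posed.

Let $\alpha\le s$ be the smoothness of $\mathbf E(Y|X,W)$, and put
$$\nu_n=\tau^2+n^{-\alpha},\qquad \rho_n=(\nu_n/n)^{2s/(2s+2t+1)}. \tag{2}$$
We prove that the minimax risk has the following order, uniformly in $\tau\in[0,1]$.

| | singular values known | singular values unknown |
|---|---|---|
| **singular functions known** | $\rho_n$ | $\rho_n+n^{-s/(s+t-\alpha)}+n^{-1}$ |
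| **singular functions unknown** | $n^{-2s/(2s+2t+1)}$ | $n^{-2s/(2s+2t+1)}$ |

For $\tau=1$ the four entries agree. For $\tau=0$, $s=t=2$ and $\alpha=1$, the first row is $n^{-8/9}$, $n^{-6/9}$ and the second is $n^{-4/9}$.

The closest earlier work lies in two directions. When the operator is observed with independent noise of variance $1/n$, noisy eigenvalues cost $n^{-\min(1,s/t)}$, see [Neu97, CH05, JS12], and a noisy non-diagonal operator costs the classical rate [HR08]. Our upper right entry contains the former exponent when $\alpha=s$. For $\alpha<s$ it can be slower, and its lower bound has a different source.

In Monte Carlo integration, the effective variance $\nu_n$ goes back to Bakhvalov [Bak59] for $\tau=0$, and to [BCLY23] for general $\tau$. Integrals depending on a parameter are treated in [HS99]. We borrow from this literature the use of a regression estimate as a control variate, and the use of random bumps in lower bounds. To our knowledge, the rates above have not been obtained for instrumental regression.

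Section 1 sets up the model and the estimator. Section 2 states the results. Section 3 contains the technical lemmas and Section 4 the proofs.

## 1 The inverse problem and the estimator

We observe i.i.d. copies $(Y_i,X_i,W_i)$, $i\le n$, of a triple satisfying (1). The variables $X$ and $W$ take values in $\mathbb T=\mathbb R/\mathbb Z$, and $W$ is uniform. Set $Z=X-W$. Let $f(z,w)$ be the density of $(Z,W)$ and let
$$g(z,w)=\mathbf E(Y|Z=z,W=w).$$

Write $e_k(x)=e^{2\pi ikx}$ and $\langle k\rangle=\max(1,|k|)$. A function $h$ on $\mathbb T$ has Fourier coefficients $h_k$ and norms $\|h\|_a^2=\sum_k\langle k\rangle^{2a}|h_k|^2$, with $\|h\|=\|h\|_0$. We denote by $\mathcal P_K$ the real trigonometric polynomials of degree at most $K$, and by $\Pi_K$ the projection onto them.

For $u$ on $\mathbb T^2$, the norm $\|u\|_a$ is defined in the same way with the weights $\max(1,|j|,|k|)^{2a}$. We put $u_k(z)=\int u(z,w)e_{-k}(w)\,dw$, so that $\sum_k\langle k\rangle^{2a}\|u_k\|^2\le\|u\|_a^2$. With the notation
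$$[u,v](w)=\int u(z,w)v(z,w)\,dz,\qquad h^\sharp(z,w)=h(w+z),$$
the model reads
$$Th=[h^\sharp,f],\qquad r=T\varphi=[g,f]. \tag{3}$$

Suppose that $f$ does not depend on $w$. Then $T$ is a convolution, and $Te_k=\lambda_ke_k$ with $\lambda_k=\mathbf Ee_k(Z)$. Convolution is the example of known singular functions given in [LM09]. Our upper bounds allow complex $\lambda_k$. Our lower bounds need only even $f$, for which the singular functions are the sines and cosines, up to sign.

Split the sample into three parts of size $N=\lfloor n/3\rfloor$, and let $\mathbb P_2,\mathbb P_3$ be the empirical means over the last two. The first part gives a trigonometric polynomial $\hat g$ that estimates $g$ (Lemma 3.1). Define
$$\hat r_k=\mathbb P_2\big[(Y-\hat g(Z,W))e_{-k}(W)+\hat g_k(Z)\big],\qquad \hat\lambda_k=\mathbb P_3\,e_k(Z),$$
$$\gamma_k=\hat\lambda_k^{-1}\mathbf 1\{|\hat\lambda_k|\ge N^{-1/2}\},\qquad \tilde\varphi_k=\gamma_k\hat r_k .$$
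With $\hat g=0$, $\tilde\varphi_k$ is a ratio of the type used in [LM09]. The new term averages $\hat g(Z_i,w)e_{-k}(w)$ over all $w$, instead of evaluating it at $W_i$. This introduces no bias, because $Z$ and $W$ are independent.

Finally, let $\Lambda_0=\{|k|\le1\}$ and $\Lambda_j=\{2^j\le|k|<2^{j+1}\}$ for $j\ge1$. Given a bound $L$ on $\|\varphi\|_s$, the estimator $\varphi^\star$ is obtained by projecting each vector $(\tilde\varphi_k)_{k\in\Lambda_j}$ onto the Euclidean ball of radius $L2^{-js}$.

## 2 Main results

Fix $s>0$, $0\le\alpha\le s$, $t>1/2$, $L>0$ and $F\ge2$. We use the following conditions.

**(BD) Bounded design.** $F^{-1}\le f\le F$.

**(R) Regularity.** $\|\varphi\|_s\le L$ and $\|g\|_\alpha\le L$.

**(N) Noise level.** $\mathbf E(Y-g(Z,W))^2\le\tau^2$, where $\tau\in[0,1]$ may depend on $n$.

**(IP) Degree of ill-posedness.** For all $h$,
$$F^{-1}\|h\|\le\|Th\|_t\le F\|h\|,\qquad \|Th\|_{s+t}\le F\|h\|_s.$$

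By (BD), $\|\cdot\|$ is equivalent to the norm of $L^2_X$. For a convolution, (IP) means that $F^{-1}\le\langle k\rangle^t|\lambda_k|\le F$, and (BD) then forces $t>1/2$. Since $g=\varphi^\sharp+\mathbf E(U|Z,W)$, the range $\alpha\le s$ says that the confounding is not assumed smoother than $\varphi$.

### 2.1 An oracle-type inequality

**Theorem 2.1.** *Assume (BD), (R) and (N), and let $T$ be any convolution with nonzero eigenvalues. There is $C=C(s,L,F)$ such that, for $n\ge3$,*
$$\mathbf E\|\varphi^\star-\varphi\|^2\le C\inf_{K\ge1}\Big\{K^{-2s}+\frac1n\sum_{|k|\le K}\frac{\nu_n+\|g_k\|^2+|\varphi_k|^2}{|\lambda_k|^2}\Big\}.$$
*The estimator depends on $s,L,F$, but not on $\tau$, $\alpha$ or the eigenvalues.*

In the oracle risk of [LM09], the numerator is $\mathrm{Var}(Ye_k(W))$, which tends to $\mathbf EY^2$. Here it is $\nu_n$ plus a summable sequence.

For instance, take $Y=\varphi(X)$ with $\varphi(x)=\frac L2(1+K^{-s}\cos2\pi Kx)$ and $K\asymp n^{1/(2s+2t+1)}$. Under (IP), the best spectral cut-off with known eigenvalues has risk of order $n^{-2s/(2s+2t+1)}$. For $\alpha>0$, the risk of $\varphi^\star$ is smaller than this by a power of $n$, uniformly over the class with $\tau=0$.

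### 2.2 Rates of convergence

Fix an even density $f_0(z)$ that satisfies (BD) and (IP) with $F/2$ in place of $F$, and let $T_0$ be its operator. Such a density exists when $F$ is large enough in terms of $t$. Indeed, the Rudin–Shapiro signs satisfy $|\sum_{k=1}^m\pm e_k|\le5\sqrt m$ for all $m$ [Rud59]. By summation by parts, $1+c\sum_{k\ge1}\pm k^{-t}\cos2\pi kz$ is then suitable for small $c$.

Let $V_J$ be the de la Vallée Poussin kernel, with Fourier coefficients $\min(1,(2-|k|/J)_+)$. Let $S_J$ denote convolution with $V_J$ in the variable $w$. We consider four classes of designs.

- $\mathcal F$ consists of all $f$ satisfying (BD) and (IP).
- $\mathcal F_\infty\subset\mathcal F$ consists of the convolutions.
- $\mathcal F_{\rm iso}\subset\mathcal F$ consists of the $f$ for which $X$ is uniform and $T^*T=T_0^*T_0$. Here the singular values, and even the singular functions on the side of $X$, are known.
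- $\mathcal F_\beta\subset\mathcal F$ consists of the $f$ such that $\sup_w\|(f-S_Jf)(\cdot,w)\|\le FJ^{-\beta}$ for all integers $J\ge1$. This is a Hölder–Zygmund condition of order $\beta$ on $w\mapsto f(\cdot,w)$.

For a class $\mathcal G$, set
$$R_n(\mathcal G)=\inf_{\hat\varphi}\sup\mathbf E\|\hat\varphi-\varphi\|^2,$$
where the supremum runs over all laws satisfying (1), (R) and (N) with $f\in\mathcal G$. The relations below hold for $n\ge n_0$. Neither $n_0$ nor the constants depend on $\tau$.

**Theorem 2.2.**

*(i) $R_n(\{f\})\le C\rho_n$ for every $f\in\mathcal F$, and $R_n(\{f\})\asymp\rho_n$ for every $f\in\mathcal F_\infty$.*

*(ii) $R_n(\mathcal F_\infty)\asymp\rho_n+n^{-s/(s+t-\alpha)}+n^{-1}$, and $\varphi^\star$ attains this rate.*

*(iii) $R_n(\mathcal F_{\rm iso})\asymp R_n(\mathcal F)\asymp n^{-2s/(2s+2t+1)}$.*

Thus, for $\alpha>0$, knowing the singular functions improves the order of the risk if and only if $\tau\to0$. For $\tau=0$ and $\alpha\le t$, not knowing the eigenvalues costs a power of $n$ if and only if $2\alpha(s+t-\alpha-1)>1$.

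This last price does not come from the small eigenvalues. In the lower bound for the last two terms of (ii), the function $g$ and all eigenvalues except $\lambda_{\pm1}$ are known. The confounding carries an error of order $n^{-1/2}$ in $\lambda_1$ to a high frequency of $r$, where the inversion amplifies it.

The next theorem connects (ii) and (iii). Put $n_\beta=n^{2\beta/(2\beta+1)}$.

**Theorem 2.3.** *If $\beta\le s+t$, then $R_n(\mathcal F_\beta)\asymp n^{-2s/(2s+2t+1)}$. If $s+t\le\beta<\infty$ and $\alpha<s$, then*
$$R_n(\mathcal F_\beta)\asymp\rho_n+n_\beta^{-s/(s+t-\alpha)}+n^{-2(\beta-t)/(2\beta+1)}.$$
*For $\alpha=s$ the lower bound still holds, and the upper bound holds with the middle term multiplied by $(\log n)^{s/t}$.*

In the example $\tau=0$, $s=t=2$, $\alpha=1$, the exponent is $4/9$ for $\beta\le4$. It is $2(\beta-2)/(2\beta+1)$ for $4\le\beta\le6$, and $4\beta/(6\beta+3)$ for $\beta\ge6$. In this example, no finite smoothness of the first stage is worth as much as the singular functions.

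**Remark 2.4.** The estimator $\varphi^\star$ adapts to $\tau$ but uses $s$. Under (N), no estimator adapts to both in general. Take the design $f_0$ and $r(w)=cK^{-s-t}\cos2\pi Kw$, with $K=\lceil n^{1/(2s+2t)}\rceil$ and $c$ small. Compare $Y=r(W)$ with $Y=\zeta r(W)$. Here $\zeta$ is independent of $(X,W)$, equals $1-2n$ with probability $1/(2n)$, and equals $1$ otherwise.

The first model satisfies (R) with $\tau=0$ and has $\|\varphi\|^2\asymp n^{-s/(s+t)}$. The second has $\varphi=0$, $g=0$ and $\tau\le1$. The laws of the two samples are within $1/2$ in total variation, so any estimator has risk at least of order $n^{-s/(s+t)}$ in one of them. This exceeds by a power of $n$ the rate (ii) for $(s,\tau=0)$ when $\alpha>1/(2s+2t)$, and also the rate for $(s',\tau=1)$ when $s'$ is large.

In summary, ordinary regression noise hides the price of the operator. Once this noise is small, the two halves of the singular value decomposition have very different values. The singular functions alone improve the rate, whereas the singular values help only if the singular functions are known as well.

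## 3 Technical lemmas

The letters $C$ and $c$ denote positive constants that depend only on $s,t,\alpha,\beta,L,F$.

The pilot estimator combines the randomized Kaczmarz iteration [SV09, Nee10] with a multilevel allocation of the sample, as in [Kri19]. Let $H_j$ be the real trigonometric polynomials on $\mathbb T^2$ of degree at most $2^j$ in each variable. This space has dimension $d_j=(2^{j+1}+1)^2$, and its reproducing kernel satisfies $\|\kappa^j_x\|^2=d_j$.

Put $\ell=\lceil F(2s+1)\rceil$ and start from $u=0$. Stage $j=0,1,\dots$ reads $\ell d_j$ new observations. For each of them, with $x=(Z,W)$, it replaces $u$ by
$$u+(Y-u(x))\,\kappa_x^j/d_j .$$
Let $\hat g$ be the value of $u$ after the last stage that the first subsample can complete.

**Lemma 3.1.** *Under (BD), (R) and (N), $\mathbf E\|\hat g-g\|^2\le C\nu_n$ with $C=C(s,L,F)$. Hence $\mathbf E(Y-\hat g(Z,W))^2\le C\nu_n$ for an independent observation.*

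PROOF. Let $g^j$ be the projection of $g$ on $H_j$. Put $v=u-g^j$ and $y=Y-g^j(x)$. One step changes $\|v\|^2$ by
$$\frac{2(y-v(x))v(x)+(y-v(x))^2}{d_j}=\frac{y^2-v(x)^2}{d_j}.$$
Given the past, $\mathbf Ev(x)^2\ge\|v\|^2/F$ and $\mathbf Ey^2\le\tau^2+FL^24^{-j\alpha}$. So at the end of stage $j$, $\mathbf E\|v\|^2$ is at most $e^{-\ell/F}$ times its initial value, plus $F(\tau^2+FL^24^{-j\alpha})$.

Let $a_j$ be the value of $\mathbf E\|u-g\|^2$ at the end of stage $j$, with $a_{-1}=\|g\|^2\le L^2$. Since $\|u-g\|^2=\|v\|^2+\|g-g^j\|^2$, we get
$$a_j\le\tfrac12\,4^{-s}a_{j-1}+C(\tau^2+4^{-j\alpha}).$$
As $\alpha\le s$, induction gives $a_j\le C(\tau^2+4^{-j\alpha})$. The last stage has $4^j\ge cn$. The second claim follows from (BD) and (N). $\square$

The next lemma is a version of [Neu97, Lemma 2.1].

**Lemma 3.2.** *For a convolution, $\mathbf E|\lambda_k\gamma_k|^2\le4$ and $|\lambda_k|^2\,\mathbf E|\lambda_k\gamma_k-1|^2\le C/n$.*

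PROOF. Let $\mu=\sqrt N|\hat\lambda_k-\lambda_k|$. Then $\mathbf E\mu^2\le1$ and $\mathbf E\mu^4\le C$. If $\gamma_k\ne0$, then $|\lambda_k\gamma_k|\le1+\mu$ and
$$|\lambda_k||\lambda_k\gamma_k-1|=|\lambda_k\gamma_k||\hat\lambda_k-\lambda_k|\le(1+\mu)\mu/\sqrt N.$$
If $\gamma_k=0$, then $|\lambda_k||\lambda_k\gamma_k-1|=|\lambda_k|\le(1+\mu)/\sqrt N$. $\square$

For a general design we estimate $[u,f]$ by
$$\hat Qu(w)=\mathbb P_2\big[u(Z,w)V_J(w-W)\big],$$
whose mean is $[u,S_Jf](w)$. Recall that $\int|V_J|\le3$, $\|V_J\|_\infty\le3J$ and $\|V_J\|^2\le3J$. By the Cauchy–Schwarz inequality,
$$\|[u,v]\|\le\|u\|\,\sup_w\|v(\cdot,w)\|. \tag{4}$$

**Lemma 3.3.** *Assume (BD). Let $J\ge1$ and $1\le K\le M$ be integers. For a fixed trigonometric polynomial $u$ on $\mathbb T^2$, put*
$$\Gamma(u)=J^{2t}\|u\|^2+\sum_k\min(\langle k\rangle,M)^{2t}\|u_k\|^2.$$

*(a) $\mathbf E\|\Pi_M(\hat Qu-[u,S_Jf])\|_t^2\le C(J/n)\,\Gamma(u)$.*

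*(b) If $f\in\mathcal F_\beta$ with $\beta>t$, then $\|\Pi_M[u,f-S_Jf]\|_t^2\le CJ^{-2\beta}\,\Gamma(u)$.*

*(c) For $0<x\le1$, with probability at least $1-CM\exp(-cnx^2/J)$,*
$$\|\Pi_M(\hat Qh^\sharp-[h^\sharp,S_Jf])\|\le x\|h\|\quad\text{for all }h\in\mathcal P_K.$$

PROOF. (a) The $k$th Fourier coefficient of $u(Z,\cdot)V_J(\cdot-W)$ is
$$\sum_{|l|<2J}(V_J)_l\,u_{k-l}(Z)e_{-l}(W).$$
By $f\le F$ and orthogonality, its second moment is at most $F\sum_{|l|<2J}\|u_{k-l}\|^2$. For $|k|\le M$ and $|l|<2J$ we have $\langle k\rangle\le\min(\langle k-l\rangle,M)+2J$. Multiply by $\langle k\rangle^{2t}/N$ and sum over $|k|\le M$.

(b) Write $f-S_Jf=\sum_Dv_D$, where $D$ runs over $J,2J,4J,\dots$ and $v_D=S_{2D}f-S_Df$. The frequencies of $v_D$ in $w$ are smaller than $4D$ in modulus, and $\sup_w\|v_D(\cdot,w)\|\le2FD^{-\beta}$.

Cut $u$ into pieces $u^{(i)}$ whose frequencies in $w$ lie in $I_i=[4iD,4(i+1)D)$. By (4), $\|[u^{(i)},v_D]\|\le2FD^{-\beta}\|u^{(i)}\|$. The frequencies of $[u^{(i)},v_D]$ lie in $I_{i-1}\cup I_i\cup I_{i+1}$, so each frequency receives at most three contributions. Therefore
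$$\|\Pi_M[u,v_D]\|_t^2\le CD^{-2\beta}\sum_k\big(\min(\langle k\rangle,M)+8D\big)^{2t}\|u_k\|^2\le CD^{-2\beta}(D/J)^{2t}\,\Gamma(u).$$
Take square roots and sum over $D$, using $\beta>t$.

(c) Consider the random map $A:\mathcal P_K\to\mathcal P_M$ given by $Ah=\Pi_M\big(h(\cdot+Z)V_J(\cdot-W)\big)$. Its operator norm is at most $3J$. Moreover,
$$\mathbf E\|Ah\|^2\le3FJ\|h\|^2,\qquad \mathbf E\|A^*q\|^2\le\mathbf E\int q(w)^2V_J(w-W)^2dw\le3J\|q\|^2.$$
We use the matrix Bernstein inequality [Tro12, Theorem 1.6]. Let $A_i$ be independent centred $d_1\times d_2$ matrices of norm at most $b$, and suppose that $\sum\mathbf EA_iA_i^*$ and $\sum\mathbf EA_i^*A_i$ have norm at most $v$. Then
$$P\Big(\big\|\sum A_i\big\|\ge y\Big)\le(d_1+d_2)\exp\Big(-\frac{y^2}{2v+2by/3}\Big).$$
Apply this to $N$ copies of $A-\mathbf EA$, with $b=6J$, $v=3FJN$ and $y=Nx$. $\square$

The lower bounds use the following functions. Let $\chi_k=\sqrt2\cos(2\pi k\,\cdot)$, and let $\Phi_J=\sum_{|k|<J}(1-|k|/J)e_k$ be the Fejér kernel. For $\xi\in\mathbb R^J$ and an integer $K\ge3J$, set
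$$p_\xi=\frac1J\sum_{i=1}^J\xi_i\,\Phi_J(\cdot-i/J),\qquad q_\xi=\chi_K\,p_\xi.$$

**Lemma 3.4.** *We have $\|p_\xi\|_\infty\le\max_i|\xi_i|$ and*
$$\frac{|\xi|^2}{2J}\le\|p_\xi\|^2=\|q_\xi\|^2\le\frac{|\xi|^2}J.$$
*The frequencies of $q_\xi$ satisfy $2K/3<|k|<4K/3$.*

PROOF. The first bound follows from $\Phi_J\ge0$ and $\sum_i\Phi_J(\cdot-i/J)=J$. For $|k|<J$, the $k$th coefficient of $p_\xi$ is $(1-|k|/J)\hat\xi_k$, where $\hat\xi_k=J^{-1}\sum_i\xi_ie_{-k}(i/J)$ is $J$-periodic in $k$. Hence
$$\|p_\xi\|^2=\sum_{k=0}^{J-1}\big((1-k/J)^2+(k/J)^2\big)|\hat\xi_k|^2.$$
The weights lie in $[1/2,1]$, and $\sum_{k=0}^{J-1}|\hat\xi_k|^2=|\xi|^2/J$. The claims on $q_\xi$ hold because $p_\xi$ has degree less than $J\le K/3$. $\square$

We use Assouad's lemma in the following form. Two points of $\{-1,1\}^J$ are called neighbours if they differ in one coordinate.

**Lemma 3.5.** *For $\xi\in\{-1,1\}^J$, let $P_\xi$ be a law of the sample that is a mixture of models admissible for $R_n(\mathcal G)$, all having the same structural function $\varphi_\xi$. Suppose that*
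$$\|\varphi_\xi-\varphi_{\xi'}\|^2\ge\Delta^2|\xi-\xi'|^2/J\quad\text{for all }\xi,\xi',$$
*and that $\mathrm{TV}(P_\xi,P_{\xi'})\le1/2$ for neighbours. Then $R_n(\mathcal G)\ge\Delta^2/4$.*

PROOF. Given $\hat\varphi$, let $\varphi_{\hat\xi}$ be the nearest of the functions $\varphi_\xi$. Then
$$\|\hat\varphi-\varphi_\xi\|^2\ge\tfrac14\|\varphi_{\hat\xi}-\varphi_\xi\|^2\ge\frac{\Delta^2}J\,\#\{i:\hat\xi_i\ne\xi_i\}.$$
Under the uniform prior on $\xi$, each coordinate is wrong with probability at least $(1-1/2)/2$. $\square$

Total variation will be bounded through Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.

## 4 Proofs

### Proof of Theorem 2.1

Since $W$ is uniform and independent of $Z$, the variables $\hat g(Z,W)e_{-k}(W)$ and $\hat g_k(Z)$ have the same mean given $\hat g$. Hence $\mathbf E(\hat r_k|\hat g)=r_k=\lambda_k\varphi_k$. By Lemma 3.1 and the bound $\|\hat g_k\|\le\|g_k\|+\|\hat g-g\|$,
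$$\mathbf E|\hat r_k-r_k|^2\le\frac2N\Big(\mathbf E(Y-\hat g(Z,W))^2+F\,\mathbf E\|\hat g_k\|^2\Big)\le\frac Cn\big(\nu_n+\|g_k\|^2\big).$$
The variable $\gamma_k$ is independent of $\hat r_k$, so Lemma 3.2 gives
$$\mathbf E|\tilde\varphi_k-\varphi_k|^2=\mathbf E|\gamma_k|^2\,\mathbf E|\hat r_k-r_k|^2+|\varphi_k|^2\,\mathbf E|\lambda_k\gamma_k-1|^2\le C\,\frac{\nu_n+\|g_k\|^2+|\varphi_k|^2}{n|\lambda_k|^2}.$$

The vector $(\varphi_k)_{k\in\Lambda_j}$ lies in the ball of radius $L2^{-js}$. So the projection does not increase the squared error on $\Lambda_j$, and it leaves a squared error of at most $4L^24^{-js}$. Use the first fact on the blocks contained in $\{|k|\le K\}$. Use the second on the other blocks, for which $2^j>K/2$. $\square$

### Upper bounds in Theorems 2.2 and 2.3

Put $n_\infty=n$ and
$$K_1=\big\lceil(n/\nu_n)^{1/(2s+2t+1)}\big\rceil,\qquad K_2=\big\lceil n_\beta^{1/(2(s+t-\alpha))}\big\rceil.$$
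For $K=\min(K_1,K_2)$,
$$K^{-2s}+\frac{K^{2t+1}\nu_n}n+\frac{K^{2(t-\alpha)_+}}{n_\beta}\le C\big(\rho_n+n_\beta^{-s/(s+t-\alpha)}+n_\beta^{-1}\big). \tag{5}$$

*The class $\mathcal F_\infty$.* By (IP) and (R), the bound of Theorem 2.1 is at most a constant times the left side of (5), with $\beta=\infty$.

*A general estimator.* Given $K$, let $M=\lceil(2F^2)^{1/s}K\rceil$. For $h\in\mathcal P_K$, (IP) gives
$$\|\Pi_MTh\|_t\ge\|Th\|_t-M^{-s}\|Th\|_{s+t}\ge\|h\|/(2F). \tag{6}$$
Define
$$\hat Th=\Pi_M\hat Qh^\sharp,\qquad \hat r=\Pi_M\hat Q\hat g+\sum_{|k|\le M}\mathbb P_2\big[(Y-\hat g(Z,W))e_{-k}(W)\big]e_k.$$
Let $\hat h$ minimize $\|\hat r-\hat Th\|_t$ over $\mathcal P_K$, and let $\hat\varphi$ be the projection of $\hat h$ on the ball $\{\|h\|\le L\}$.

Put $\bar\varphi=\Pi_K\varphi$ and $u=\hat g-\bar\varphi^\sharp$. Given $\hat g$, the sum in $\hat r$ has mean $\Pi_M[g-\hat g,f]$. Call $\eta$ its centred version. By (3),
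$$\hat r-\hat T\bar\varphi=\Pi_M(\hat Qu-[u,f])+\Pi_MT(\varphi-\bar\varphi)+\eta.$$
The middle term has $\|\cdot\|_t$-norm at most $FLK^{-s}$. The last one satisfies
$$\mathbf E\|\eta\|_t^2\le CK^{2t+1}\,\mathbf E(Y-\hat g(Z,W))^2/n.$$

Let $\Omega$ be the event that $\|\hat Th-\Pi_MTh\|\le M^{-t}\|h\|/(4F)$ for all $h\in\mathcal P_K$. On $\Omega$, (6) and the definition of $\hat h$ give
$$\|\hat h-\bar\varphi\|\le4F\|\hat T(\hat h-\bar\varphi)\|_t\le8F\|\hat r-\hat T\bar\varphi\|_t.$$
Off $\Omega$ we use $\|\hat\varphi-\varphi\|\le2L$. Altogether,
$$\mathbf E\|\hat\varphi-\varphi\|^2\le C\Big(K^{-2s}+\frac{K^{2t+1}}n\mathbf E(Y-\hat g(Z,W))^2+\mathbf E\|\Pi_M(\hat Qu-[u,f])\|_t^2+P(\Omega^c)\Big). \tag{7}$$

*Known $f$.* Replace $\hat Q$ by $[\,\cdot\,,f]$ and take $K=K_1$. The last two terms of (7) vanish, and Lemma 3.1 gives the bound $C\rho_n$.

*The class $\mathcal F$.* Take $\hat g=0$, $K=\lceil n^{1/(2s+2t+1)}\rceil$ and $J=K+M$. The frequencies of $f-S_Jf$ in $w$ exceed $K+M$ in modulus, so $\Pi_M[h^\sharp,f-S_Jf]=0$ for $h\in\mathcal P_K$.

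We have $\mathbf EY^2\le C$ and $\Gamma(\bar\varphi^\sharp)\le CK^{2t}$. By Lemma 3.3(a), the first three terms of (7) are at most $CK^{-2s}$. Lemma 3.3(c) with $x=M^{-t}/(4F)$ gives $P(\Omega^c)\le CK\exp(-cK^{2s})$. This proves the upper bound in Theorem 2.2(iii), and in Theorem 2.3 for $\beta\le s+t$.

*The class $\mathcal F_\beta$ with $s+t\le\beta<\infty$.* Take $J=\lfloor n^{1/(2\beta+1)}\rfloor$ and $K=\min(K_1,K_2)$. Then $J/n\asymp J^{-2\beta}\asymp n_\beta^{-1}$. Also $J\le CK$, because $\beta\ge s+t$ and $\nu_n\le2$.

Write $u=(\hat g-g)+(g-\bar\varphi^\sharp)$ and note that $\|g-\bar\varphi^\sharp\|_\alpha\le2L$. Lemma 3.1 yields
$$\mathbf E\,\Gamma(u)\le C\big(J^{2t}+K^{2t}\nu_n+K^{2(t-\alpha)_+}\big).$$
Apply Lemma 3.3(a) and (b) conditionally on $\hat g$. The third term of (7) is then at most
$$C\Big(\frac{J^{2t}}{n_\beta}+\frac{K^{2t+1}\nu_n}n+\frac{K^{2(t-\alpha)_+}}{n_\beta}\Big).$$
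Since $n_\beta^{-1}\le J^{2t}/n_\beta\le n^{-2(\beta-t)/(2\beta+1)}$, inequality (5) gives the claimed rate once we show that $P(\Omega^c)\le C/n$.

By (4), $\|[h^\sharp,f-S_Jf]\|\le FJ^{-\beta}\|h\|$. If $\alpha<s$, then $n_\beta K^{-2t}$ grows at least like a power of $n$. So $FJ^{-\beta}\le x:=M^{-t}/(8F)$ for large $n$, and Lemma 3.3(c) gives
$$P(\Omega^c)\le CK\exp(-cn_\beta K^{-2t})\le C/n.$$
If $\alpha=s$, replace $K_2$ by $\lceil(n_\beta/(C_0\log n))^{1/(2t)}\rceil$ with $C_0$ large. The same argument applies, and only the term $K_2^{-2s}$ increases. $\square$

### Lower bounds in Theorems 2.2 and 2.3

We proceed in four steps. Below, $\varepsilon>0$ is a small constant, chosen last, and constants written $C$ do not depend on it. In the first two steps the design is fixed, and $f_0$ may be replaced by any element of $\mathcal F_\infty$. We use repeatedly that $\|T_0^{-1}h\|_a\asymp\|h\|_{a+t}$.

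**Step 1: the regression noise.** Let $\tau>0$. Take $J=\lceil(n/\tau^2)^{1/(2s+2t+1)}\rceil$, $K=3J$ and $\delta=\varepsilon K^{-s-t}$. Let $Y$ be $\delta q_\xi(W)$ plus independent $\mathcal N(0,\tau^2)$ noise. Then $\varphi_\xi=\delta T_0^{-1}q_\xi$, and $\|\varphi_\xi\|_s+\|g\|_\alpha\le C\varepsilon$.

By Lemma 3.4, neighbours satisfy $\mathrm{KL}\le2n\delta^2/(J\tau^2)\le C\varepsilon^2$. Lemma 3.5 applies with $\Delta\asymp K^{-s}$, and gives the classical bound $c(\tau^2/n)^{2s/(2s+2t+1)}$.

**Step 2: confounding that imitates noise.** We now take $Y=g(Z,W)$ and hide the signal under a random, rapidly oscillating $g$. The oscillations must cancel in $[g,f_0]$, since $T_0^{-1}$ would otherwise amplify them and violate (R).

Take $J=\lceil n^{(1+\alpha)/(2s+2t+1)}\rceil$, $K=3J$ and $\delta=\varepsilon K^{-s-t}$. Let $m=\lceil s+t\rceil+2$ and $D=\lceil2\sqrt{mn}\rceil$. Since $\alpha\le s$ and $t>1/2$, we have $K=o(D)$. We may therefore assume that $q_\xi$ has degree less than $D/2$.

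Let $B$ be the $m$-fold convolution of $\mathbf 1_{[0,1]}$. For $0\le b<D$, let $B_b$ be the periodization of $w\mapsto B(Dw-b)$. Let $A\ge0$ be a smooth function supported in $(0,1)$, with integral one. For $0\le a<D$, let $A_a$ be the multiple of $z\mapsto A(Dz-a)$ such that $\int A_af_0=1/D$. The multiplier lies in $[F^{-1},F]$.

For an array $\Theta$, put
$$g(z,w)=\sum_{a,b}\Theta_{ab}A_a(z)B_b(w).$$
At most $m$ terms are nonzero at any point. Differentiating $0$ or $\lceil\alpha\rceil$ times and interpolating between the two orders gives
$$\|g\|_\alpha^2\le CD^{2\alpha-2}\sum_{a,b}\Theta_{ab}^2. \tag{8}$$
Let the $G_{ab}$ be independent standard normal variables, and let $\bar G_b=D^{-1}\sum_aG_{ab}$. Choose
$$\Theta_{ab}=\delta q_\xi(b/D)+\sigma(G_{ab}-\bar G_b),\qquad\sigma=c_0D^{-\alpha}.$$

*Admissibility.* The event $\mathcal E=\{\sum G_{ab}^2\le2D^2\}$ has probability tending to one. On $\mathcal E$, (8) gives $\|g\|_\alpha^2\le C(D^{2\alpha}\delta^2+c_0^2)$, and $D^{2\alpha}\delta^2\le CK/n\to0$. Fix $c_0$ so that $\|g\|_\alpha\le L$ on $\mathcal E$ for large $n$.

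Whatever the value of $G$,
$$[g,f_0]=r_\xi:=\delta\sum_bq_\xi(b/D)B_b.$$
So $\varphi_\xi=T_0^{-1}r_\xi$ does not depend on $G$. For $|k|\le D/2$ and $l=k+jD\neq0$,
$$|(r_\xi)_l|=\delta\,|(q_\xi)_k|\,\Big|\frac{\sin(\pi l/D)}{\pi l/D}\Big|^m.$$
The last factor is at most $|k/l|^m$, and it is at least $(2/\pi)^m$ when $j=0$. For $j\ne0$ we have $|k/l|\le1/(2|j|-1)$. Since $m\ge s+t+1$, summing over $j$ gives
$$\|r_\xi\|_{s+t}\le C\delta\|q_\xi\|_{s+t}\le C\varepsilon,\qquad \|r_\xi-r_{\xi'}\|_t\ge c\,\delta\|q_\xi-q_{\xi'}\|_t.$$
Thus (R) holds on $\mathcal E$, and the separation in Lemma 3.5 holds with $\Delta\asymp K^{-s}$.

*Information.* We first draw $G$ without conditioning on $\mathcal E$. The points $(Z_i,W_i)$ are independent of $G$, and their law does not depend on $\xi$. Let $I_b$ be the set of $a$ such that $A_a(Z_i)B_b(W_i)\ne0$ for some $i$. Its size is at most $\#\{i:B_b(W_i)\ne0\}$, a binomial variable with mean $nm/D\le D/4$. By Chernoff's bound, all the sets $I_b$ have size at most $D/2$, with probability at least $1-De^{-D/12}$.

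Condition on points for which this holds. The outcomes are a fixed function of the vectors $(\Theta_{ab})_{a\in I_b}$, $0\le b<D$. These vectors are independent and Gaussian, with means $\delta q_\xi(b/D)\mathbf 1$ and covariances $\sigma^2(\mathrm{Id}-\mathbf 1\mathbf 1^\top/D)$. For neighbours, the conditional divergence is therefore at most
$$\sum_b\frac{\delta^2\,\big((q_\xi-q_{\xi'})(b/D)\big)^2\,|I_b|}{2\sigma^2(1-|I_b|/D)}\le\frac{\delta^2D^2}{2\sigma^2}\|q_\xi-q_{\xi'}\|^2\le\frac{2\delta^2D^2}{\sigma^2J}\le C\varepsilon^2.$$
Here we used that the grid $\{b/D\}$ integrates polynomials of degree less than $D$ exactly.

Conditioning $G$ on $\mathcal E$ changes the law of the sample by $o(1)$ in total variation. The resulting admissible mixtures satisfy $\mathrm{TV}\le C\varepsilon+o(1)$ for neighbours. Lemma 3.5 gives the bound $c(n^{-1-\alpha})^{2s/(2s+2t+1)}$.

Together with Step 1, this proves $R_n(\{f_0\})\ge c\rho_n$. The same bound follows for every class that contains $f_0$.

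In the last two steps, $Y$ is a fixed function of $(Z,W)$ and only the design varies. For two designs $f,f'$ satisfying (BD), the laws of the samples then obey
$$\mathrm{KL}\le nF\|f-f'\|^2. \tag{9}$$
By the choice of $f_0$, a function $f$ with $\int f(z,w)\,dz=1$ belongs to $\mathcal F$ as soon as
$$\|f-f_0\|_\infty\le1/F,\qquad\|(T-T_0)h\|_{s+t}\le\|h\|/F\quad\text{for all }h. \tag{10}$$

**Step 3: an unknown smooth first stage.** Let $s+t\le\beta\le\infty$. Take $J=\lfloor n^{1/(2\beta+1)}\rfloor$, which is $1$ for $\beta=\infty$, and $\delta=\varepsilon\sqrt{J/n}$. Set
$$f_\xi(z,w)=f_0(z)+\delta\chi_1(z)\,\omega_\xi(w),\qquad g(z,w)=\varepsilon\,a(w)\Big(\chi_1(z)-\int\chi_1f_0\Big).$$
We use two choices of $(\omega_\xi,a)$.

- (A) $\omega_\xi=p_\xi$ and $a=\kappa\chi_K$, where $\kappa=K^{-\alpha}$ and $K\ge3J$.
- (B) $\omega_\xi=q_\xi$ and $a=\kappa=1$, where $K=3J$. This is used only for $\beta<\infty$.

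In both cases $\|g\|_\alpha\le C\varepsilon$ and $[g,f_\xi]=\varepsilon\delta\kappa\,q_\xi$. The operator of $f_\xi$ is
$$T_\xi h=T_0h+\delta\,\omega_\xi\,(h_1e_1+h_{-1}e_{-1})/\sqrt2.$$
The function $\omega_\xi$ has degree less than $4J$ and is bounded by $\sqrt2$. Since $\delta J^{s+t}\le\varepsilon$, condition (10) holds.

If $\beta<\infty$, then $f_\xi-S_{J'}f_\xi$ vanishes for $J'\ge4J$. For $J'<4J$ it is bounded by $C\delta\le C\varepsilon J'^{-\beta}$. Hence $f_\xi\in\mathcal F_\beta$. If $\beta=\infty$, then $\omega_\xi=\pm1$, so $f_\xi\in\mathcal F_\infty$ and only $\lambda_{\pm1}$ has been changed.

The polynomial $q_\xi$ has no frequency $\pm1$, so $T_\xi T_0^{-1}q_\xi=q_\xi$. Therefore (1) holds with
$$\varphi_\xi=\varepsilon\delta\kappa\,T_0^{-1}q_\xi,\qquad\|\varphi_\xi\|_s\le C\varepsilon\delta\kappa K^{s+t}.$$
By (9) and Lemma 3.4, neighbours satisfy $\mathrm{KL}\le4nF\delta^2/J=4F\varepsilon^2$. So whenever $\kappa K^{s+t}\sqrt{J/n}\le C$, Lemma 3.5 gives
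$$R_n(\mathcal F_\beta)\ge c\,\kappa^2K^{2t}J/n.$$
The condition holds in each of the following cases.

- Choice (A) with $K=3\lceil(n/J)^{1/(2(s+t-\alpha))}\rceil$. Here $K\ge3J$ because $n/J\ge J^{2(s+t)}$. The bound is $c\,n_\beta^{-s/(s+t-\alpha)}$.
- Choice (A) with $\beta=\infty$ and $K=3$. The bound is $c/n$.
- Choice (B). The bound is $c\,n^{-2(\beta-t)/(2\beta+1)}$.

This completes Theorem 2.2(ii), and Theorem 2.3 for $\beta\ge s+t$. For $\beta<s+t$, use $\mathcal F_{s+t}\subset\mathcal F_\beta$ and choice (B).

**Step 4: known singular values.** Take $K=\lceil n^{1/(2s+2t+1)}\rceil$ and $\theta=\varepsilon K^{-s-t}$. For $\xi\in\{-1,1\}^K$, let
$$u_\xi=K^{-1/2}\sum_{i=1}^K\xi_i\chi_{K+i}.$$
Let $O_\xi$ be the rotation of angle $\theta$ in the plane spanned by $\chi_1$ and $u_\xi$, with $O_\xi\chi_1=\cos\theta\,\chi_1+\sin\theta\,u_\xi$, extended by the identity. Put $T_\xi=O_\xi T_0$, so that $T_\xi^*T_\xi=T_0^*T_0$.

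The operator $T_0$ is self-adjoint, and we write $\lambda_1$ for its eigenvalue on $\chi_1$. The kernel of $T_\xi-T_0$ at $(x,w)$ is
$$\lambda_1\chi_1(x)\big((\cos\theta-1)\chi_1+\sin\theta\,u_\xi\big)(w)+(T_0u_\xi)(x)\big((\cos\theta-1)u_\xi-\sin\theta\,\chi_1\big)(w).$$
It integrates to zero in each variable. Since $\|u_\xi\|_\infty\le\sqrt{2K}$ and $\|T_0u_\xi\|_\infty\le CK^{1/2-t}\le C$, it is bounded by $C\theta\sqrt K\le C\varepsilon$. Also
$$\|(T_\xi-T_0)h\|_{s+t}\le(2K)^{s+t}\theta\|h\|\le C\varepsilon\|h\|.$$
By (10), $T_\xi$ is the operator of a design $f_\xi\in\mathcal F_{\rm iso}$.

Take $Y=\varepsilon(\chi_1(X)-\lambda_1\chi_1(W))$, so that $\|g\|_\alpha\le C\varepsilon$. Under $f_\xi$,
$$\mathbf E(Y|W)=\varepsilon\lambda_1(O_\xi\chi_1-\chi_1)=T_\xi\varphi_\xi,\qquad\varphi_\xi=\varepsilon(1-\cos\theta)\chi_1+\varepsilon\lambda_1\sin\theta\;T_0^{-1}u_\xi.$$
Hence $\|\varphi_\xi\|_s\le C\varepsilon$, and the separation in Lemma 3.5 holds with $J=K$ and $\Delta\asymp K^{-s}$.

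For neighbours, $\|u_\xi-u_{\xi'}\|=2/\sqrt K$, so the formula for the kernel gives $\|f_\xi-f_{\xi'}\|\le C\theta/\sqrt K$. By (9), $\mathrm{KL}\le Cn\theta^2/K\le C\varepsilon^2$. Lemma 3.5 yields $R_n(\mathcal F_{\rm iso})\ge c\,n^{-2s/(2s+2t+1)}$, which completes Theorem 2.2(iii). $\square$
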